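# A trichotomy for modal estimation in high-dimensional Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations are needed to find a point where an unknown density is nearly maximal? We study this question for the fourteen parsimonious Gaussian mixture models of model-based clustering, with $K$ components in dimension $d$, unknown parameters and no separation between components. For fixed relative accuracy, covariance eigenvalues in a fixed range $[1,\kappa]$ with $\kappa\ge2$, large $d$ and $2\le K\le d^{1/4}$, the models fall into three groups. With a common covariance matrix, the minimax sample size is polynomial. With a common determinant but varying shapes or orientations, it lies between $d^{c\log K/\log\log d}$ and $d^{C\log K}$. With varying determinants and weights at least $1/(2K)$, it is $d^{\Theta(K)}$, already for spherical components. By contrast, polynomially many observations suffice to estimate the density in total variation in all fourteen models. The upper bounds follow from inequalities between the uniform and total variation distances, which also give finite-sample confidence balls for sufficiently curved local modes. The results concern sample size, not running time.

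## 1 Introduction

Modes are the basic objects of density-based clustering, but in high dimension they lie where there are no data. A Gaussian observation falls at Mahalanobis distance about $\sqrt d$ from the centre, so any estimate of a mode is an extrapolation.

Le Minh, Arbel, Forbes and Nguyen (2026) ask for a method that finds several modes, quantifies their uncertainty and scales with the dimension. Their procedure, GERVE, optimizes over Gaussian mixtures with bounded covariance eigenvalues and bounded weight ratios. Its guarantees are for fixed dimension. We ask whether any method can scale with the dimension, in the favourable case where the data come from such a mixture.

Earlier work is of three kinds. Nonparametric theory gives rates and tests for modes in fixed dimension, with sample sizes exponential in $d$ (Tsybakov, 1990; Genovese et al., 2016; Arias-Castro et al., 2022). Parameter estimation for mixtures can require exponentially many observations in $K$, even on the line (Moitra and Valiant, 2010), and sharp high-dimensional rates treat $K$ as fixed (Doss et al., 2023; Bui, 2026). Density estimation in total variation needs only $\widetilde O(Kd^2)$ observations (Ashtiani et al., 2020). This suggests fitting a mixture and reporting its modes (Chacón, 2019; Scrucca, 2021). However, total variation gives no direct control on regions of negligible probability. Comparison inequalities between divergences of Gaussian mixtures (Jia et al., 2023; Jung and Gao, 2026; Lee and Ma, 2026) also concern integrated errors.

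We show that the cost of extrapolation depends above all on the volumes of the components. Multiplying a covariance by $1+t$ changes the law by about $t\sqrt d$ in total variation, but multiplies the height of the peak by $(1+t)^{-d/2}$. Mixtures amplify this discrepancy, to an extent determined by their covariance constraints.

The paper makes three contributions.

1. *A classification of the parsimonious models.* For fixed accuracy, a fixed eigenvalue range and $2\le K\le d^{1/4}$, three of the fourteen models have polynomial sample complexity and four have quasi-polynomial complexity. The other seven, with weights at least $1/(2K)$, have complexity $d^{\Theta(K)}$.
2. *Three stability inequalities.* We bound the relative uniform distance between two mixtures of the same group in terms of their $L^1$ distance. For equal volumes and bounded eigenvalues, the bound is of Hölder type, with exponent of order $1/\log d$.
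3. *Inference for the modes themselves.* In a well-specified model, a plug-in estimator attains the upper bounds. It gives simultaneous confidence balls for local modes whose curvature exceeds a stated threshold.

The closest analogue we know is noisy population recovery on the hypercube. There, sparsity gives polynomial sample complexity (De et al., 2016), and complex analysis settles the unrestricted problem (Polyanskiy et al., 2017; De et al., 2017). The noise in that problem is known, whereas our three regimes come from unknown covariances. We borrow from it the use of harmonic measure. We also use the rank bound of Fan and Hoffman (1954), the idea of Borwein and Erdélyi (2006) that translation invariance yields Nikolskii inequalities, and the zero count of Kalai et al. (2010). The lower bounds use moment matching and Gaussian quadrature, as in Wu and Yang (2020).

**Outline.** Section 2 defines the models and states the classification (Thm. 2.1). Section 3 gives the stability inequalities (Thms. 3.1–3.3), and Section 4 the lower bounds (Thms. 4.1 and 4.2). Section 5 describes the estimator and its confidence regions. Section 6 lists what remains open. Proofs are in the Supplementary Material.

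**Notation.** We write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and $\phi=\phi_I$ in any dimension. The *height* of a density is its supremum. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $\mathcal Ff(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$. For bounded densities, set
$$
\Delta(p,p')=\frac{\|p-p'\|_\infty}{\max(\|p\|_\infty,\|p'\|_\infty)}\le1 .
$$
The positive constants $c,C$ may change from line to line. They are universal unless a dependence is indicated.

## 2 Parsimonious models and their sample complexity

We observe $X_1,\dots,X_N$ independently from a mixture with at most $K$ components,
$$
p=\sum_k w_k\,\phi_{\Sigma_k}(\cdot-\mu_k),\qquad I\preceq\Sigma_k\preceq\kappa I,
$$
where $\kappa\ge2$. The means are unrestricted.

Following Banfield and Raftery (1993) and Celeux and Govaert (1995), write $\Sigma_k=\lambda_kD_kA_kD_k^T$. The volume is $\lambda_k=(\det\Sigma_k)^{1/d}$. The shape $A_k$ is positive diagonal with determinant one, its entries in any order. The orientation $D_k$ is orthogonal. A three-letter code records whether volume, shape and orientation are equal across components (E), variable (V) or the identity (I). Shared parameters are unknown.

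| Group | Models |
|---|---|
| Common covariance | EII, EEI, EEE |
| Common volume only | EVI, EVE, EEV, EVV |
| Variable volume | VII, VEI, VVI, VEE, VVE, VEV, VVV |

The weights are unrestricted in the first two groups. In the third we require $w_k\ge1/(2K)$. Some such condition is needed, since otherwise a component of weight about $\kappa^{-d/2}$ could carry the global mode.

For a model $\mathcal P$, let $N^\star(\mathcal P,\varepsilon)$ be the least $N\ge1$ for which some estimator $\widehat x$ satisfies
$$
\inf_{p\in\mathcal P}\ \mathbb P_p\big(p(\widehat x)\ge(1-\varepsilon)\|p\|_\infty\big)\ge\tfrac23 .
$$
This criterion remains meaningful when modes are tied or degenerate.

**Theorem 2.1 (Trichotomy).** *Fix $\kappa\ge2$ and $\varepsilon\in(0,1/2]$. There are $c,C,d_0$, depending only on $\kappa$ and $\varepsilon$, such that the following holds for $d\ge d_0$ and $2\le K\le d^{1/4}$.*

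*(i) For the three common-covariance models, $\;cd\le N^\star\le d^{C}$.*

*(ii) For the four other common-volume models, $\;d^{\,c\log K/\log\log d}\le N^\star\le d^{\,C\log K}$.*

*(iii) For the seven variable-volume models, with weights at least $1/(2K)$, $\;d^{\,cK}\le N^\star\le d^{\,CK}$.*

A bound polynomial in both $K$ and $d$ therefore fails in eleven of the fourteen models. The lower bounds apply to every estimator, including those that avoid density estimation.

## 3 From total variation to uniform error

The results of this section hold for all $K$ and $d$. Throughout, $p$ and $p'$ are Gaussian mixtures with at most $K$ components each, and $\delta=\|p-p'\|_1$.

### 3.1 Common covariance

**Theorem 3.1 (Polynomial stability).** *Suppose that the components of $p$ share a covariance $\Sigma\succ0$, and those of $p'$ share a possibly different covariance $\Sigma'\succ0$. For every $\eta\in(0,1/2)$ there is $C_\eta$, depending only on $\eta$, such that*
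$$
\Delta(p,p')\le d\,(2K)^{C_\eta}\,\delta^{1-\eta}.
$$

When $\Sigma=\Sigma'$, the value of $p-p'$ at a point appears on the diagonal of a low-rank matrix whose other entries are values at typical observations. When $\Sigma\ne\Sigma'$, we show that closeness in $L^1$ forces the change of covariance to have a short Hermite expansion. This restores the low rank.

### 3.2 Common volume

**Theorem 3.2 (Quasi-polynomial stability).** *Suppose that all covariance eigenvalues lie in $[1,\kappa]$, and that within each mixture the covariances have the same determinant. Then*
$$
\Delta(p,p')\le C_\kappa K^4\,\delta^{\,c_\kappa/\log(2d)},
$$
*where $c_\kappa,C_\kappa>0$ depend only on $\kappa$.*

The proof joins a typical real point to a typical imaginary point by a random complex curve. Along this curve, the expected log-ratio of two centred components is a combination of two negative Kullback–Leibler divergences and the log-ratio of their heights. Equal volumes remove the last term, so smallness propagates from one end of the curve to the other.

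### 3.3 Variable volume

**Theorem 3.3 (Stability for arbitrary covariances).** *Let $f$ be a real linear combination of $k\ge2$ Gaussian densities on $\mathbb R^d$, each of height at most $h$. Then*
$$
\|f\|_\infty\le(Ck^3d)^{k-1}\,h\,\|f\|_1 .
$$
*In particular, if all weights of $p$ and $p'$ are at least $1/(2K)$, then $\Delta(p,p')\le(CK^3d)^{2K-1}\delta$.*

Theorems 3.1 and 3.3 are affine invariant and need no eigenvalue bounds.

## 4 Lower bounds

**Theorem 4.1 (Common volume).** *There are universal $c,d_0$ such that, for $d\ge d_0$, $2\le K\le d$ and $\varepsilon\le1/2$,*
$$
N^\star(\mathrm{EVI}\cap\mathrm{EEV},\varepsilon)\ge d^{\,c\log K/\log\log d}.
$$

The covariances in the construction are diagonal, and differ only by cyclic permutations of entries in $[1,2]$. Such a permutation slightly inflates most coordinates and halves the variance of a few. Mixing over the means hides the second effect.

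**Theorem 4.2 (Variable volume).** *For $d\ge1$, $K\ge2$ and $\varepsilon\le1/2$,*
$$
N^\star(\mathrm{VII},\varepsilon)\ge(cd/K^3)^{2K-3}.
$$
*The same number of observations is needed to locate the mode within distance $1/8$ with probability $2/3$, even among densities in VII with a single critical point, at which $\nabla^2\log p\preceq-\frac38I$.*

The mixtures used here have means of norm at most $4$, variances in $[1,2]$ and weight ratios at most $2$. They lie in a compact parameter set of the kind used by Le Minh et al. (2026). The difficulty is therefore not caused by rare components, flat peaks or competing modes.

## 5 Estimation and uncertainty quantification

### 5.1 Procedure

We use Theorem 1.1 of Ashtiani et al. (2020), their upper bound for general Gaussian mixtures. It provides an estimator $\widetilde p$ such that, for every mixture $p$ of $K$ Gaussians, $\|\widetilde p-p\|_1\le\delta/3$ with probability at least $1-\alpha$, from
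$$
Kd^2\delta^{-2}\operatorname{polylog}\big(Kd/(\delta\alpha)\big)\tag{1}
$$
observations. Given a model $\mathcal P$ and an accuracy $\varepsilon$, proceed as follows.

1. Choose $\delta$ so that the relevant bound of Section 3 equals $\varepsilon$, and compute $\widetilde p$.
2. In a fixed countable $L^1$-dense subset of $\mathcal P$, take the first $\widehat p$ with $\|\widehat p-\widetilde p\|_1\le2\delta/3$. If there is none, take the first element.
3. Report the modes of $\widehat p$.

### 5.2 Statistical guarantees

**Theorem 5.1 (Uniform accuracy).** *Let $K,d\ge1$, $\varepsilon\in(0,1/2]$ and $\alpha\in(0,1)$. For every $p\in\mathcal P$, we have $\Delta(p,\widehat p)\le\varepsilon$ with probability at least $1-\alpha$ once $N\ge N_0\log^C(e/\alpha)$. In the three groups, respectively, $N_0$ equals*
$$
(2K)^Cd^5\varepsilon^{-3},\qquad (2d)^{C_\kappa\log(2K/\varepsilon)},\qquad (CK^3d)^{4K}\varepsilon^{-2}\log^C(2d/\varepsilon).
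$$

For fixed $K\ge2$ and variable volumes, the exponent of $d$ thus lies between $2K-3$ and $4K$.

**Proposition 5.2 (Matching of modes).** *Let $p,p'$ be Gaussian mixtures with covariances $\succeq I$ and $\Delta(p,p')\le\varepsilon\le1/e$. Put $M=\max(\|p\|_\infty,\|p'\|_\infty)$ and $\varepsilon'=\varepsilon\sqrt{\log(1/\varepsilon)}$. Let $x$ be a critical point of $p$ with $\nabla^2p(x)\preceq-\gamma MI$, where $\gamma\ge C\sqrt{\varepsilon'}$. Then $p'$ has exactly one critical point within distance $c\gamma$ of $x$. It is a local maximum, at distance at most $C\varepsilon'/\gamma$ from $x$.*

On the event of Theorem 5.1, the proposition applies in both directions. Every sufficiently curved true mode is recovered, and every sufficiently curved fitted mode is close to a true one. Since $M\le\|\widehat p\|_\infty/(1-\varepsilon)$, the radii can be computed from the fit. The resulting balls have simultaneous coverage at least $1-\alpha$.

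## 6 Conclusion

With a fixed eigenvalue range and fixed accuracy, modal estimation has sample complexity polynomial in $K$ and $d$ in exactly the three parsimonious models with a common covariance. Equal volumes keep the cost quasi-polynomial. Variable volumes with balanced weights raise it to $d^{\Theta(K)}$ for $K\le d^{1/4}$.

The analysis has limitations. The exponents differ by a factor of order $\log\log d$ in the second group, and by a factor of about two in the third when $K$ is large and fixed. Theorem 3.2 uses the eigenvalue bounds, and we do not know whether they can be removed. The model is assumed to be well specified, and the estimator is not computationally efficient.

Two further questions arise. One is the complexity of mixtures with many components but few distinct volumes. The other is whether basins of attraction obey the same classification as the modes.

---

# Supplementary material

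## S1 Preliminaries

### S1.1 Translation-invariant spaces

**Lemma S1.1.** *Let $V$ be a translation-invariant space of continuous real functions on $\mathbb R^d$, of dimension at most $r$. If $g\in V$ and $f=g\phi$ is integrable, then $\|f\|_\infty\le r\phi(0)\|f\|_1$.*

*Proof.* We have $f(x+y)=\phi(y)e^{-x\cdot y-|x|^2/2}g(x+y)$. For fixed $x$, the space $e^{-x\cdot y}V$ of functions of $y$ is again translation invariant. It therefore suffices to show $|g(0)|\le r\|f\|_1$, and we may assume $g(0)\ne0$.

Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,I/2)$ vectors, and set $M_{ab}=g(Y_a-Y_b)$. Each column lists the values of an element of $V$ at $Y_1,\dots,Y_n$, so $M$ has rank at most $r$. Rescale each row to have $\ell^1$ norm one and a positive diagonal entry. All eigenvalues then have modulus at most one, so the trace is at most the rank:
$$
\sum_{a=1}^n\frac{|g(0)|}{|g(0)|+\sum_{b\ne a}|M_{ab}|}\le r .
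$$
For $a\neq b$, $\mathbb E|M_{ab}|=\|f\|_1$. Jensen's inequality gives $n|g(0)|\le r\big(|g(0)|+(n-1)\|f\|_1\big)$. Let $n\to\infty$. ∎

### S1.2 Univariate combinations of Gaussians

Kalai et al. (2010) prove that a nonzero linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2k-2$ real zeros. We combine this with the classical device of interpolating at the sign changes.

**Lemma S1.2.** *Let $v$ be a real linear combination of $k\ge2$ univariate Gaussian densities with variances at least one. For $R\ge0$,*
$$
|\mathcal Fv(R)|\le\big(Ck(1+R)\big)^{2k-2}e^{-R^2/2}\|v\|_1 .
$$

*Proof.* By continuity, we may assume that the variances are distinct and exceed one, and that $v\neq0$. Then $v=u*\phi$, where $u$ has at most $m=2k-2$ zeros. Fix $a\in\mathbb R$ and put
$$
y=e^{x/m},\qquad s=\frac y{1+y}\in(0,1),\qquad d\sigma=(1+y)^m\phi(x)u(a+x)\,dx .
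$$
Let $V(a)=\sum_{j=0}^m|v(a+j/m)|$. Since
$$
\int y^j\phi(x)u(a+x)\,dx=e^{j^2/(2m^2)}v(a+j/m)
$$
and $s^j(1+y)^m=y^j(1+y)^{m-j}$, we have $|\int s^jd\sigma|\le2^{m+1}V(a)$ for $0\le j\le m$.

Let $s_1,\dots,s_n$, with $n\le m$, be the sign changes of $\sigma$ in the variable $s$. Put $\omega_j(s)=\prod_{l\le j}(s-s_l)$. Then $|\int\omega_j\,d\sigma|\le2^{2m+1}V(a)$ for $j\le n$, and $\omega_n\sigma$ has constant sign. For $\Psi\in C^m[0,1]$, Newton's formula reads
$$
\Psi(s)=\sum_{j<n}\Psi[s_1,\dots,s_{j+1}]\,\omega_j(s)+\Psi[s_1,\dots,s_n,s]\,\omega_n(s).
$$
Divided differences of order $j$ are bounded by $\|\Psi^{(j)}\|_\infty/j!$. Using the constant sign for the last term, we obtain
$$
\Big|\int\Psi\,d\sigma\Big|\le2^{2m+1}V(a)\sum_{j\le m}\frac{\|\Psi^{(j)}\|_\infty}{j!}.\tag{S1}
$$

Let $w$ be the probability density proportional to $(1-x^2)_+^{m+1}$, and take
$$
\Psi(s)=e^{iRx}(1-s)^m\,w(x)/\phi(x),\qquad x=m\log\frac s{1-s}.
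$$
This function is $C^m$ and supported in $[0.26,0.74]$. On a complex disc of radius $1/(20m(1+R))$ centred at a point of its support, $x$ moves by at most $1/(1+R)$. The formula for $\Psi$, without the positive part, is thus holomorphic and bounded by $C^m$ on that disc. Cauchy's estimates and (S1) give
$$
\Big|\int e^{iRx}w(x)u(a+x)\,dx\Big|\le\big(Cm(1+R)\big)^mV(a).
$$
Multiplying the integral by $e^{iRa}$ and integrating over $a$ yields $\mathcal Fu(R)$. Finally, $\int V=(m+1)\|v\|_1$ and $\mathcal Fv(R)=e^{-R^2/2}\mathcal Fu(R)$. ∎

## S2 Proofs

### S2.1 Proof of Theorem 3.1

We separate the coordinates in which the two covariances differ substantially from the others. There are few of the former, and Lemma S1.1 handles the latter after a truncation.

#### Setup

After a linear change of variables, $\Sigma$ and $\Sigma'$ are diagonal and $\min(\Sigma_{ii},\Sigma'_{ii})=1$ for all $i$. Put
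$$
\lambda_i=|\Sigma_{ii}-\Sigma'_{ii}|,\qquad\gamma=\eta/2,\qquad\lambda_*=e^{-9/\gamma},\qquad t=(8K^3\delta)^{1/(1+\gamma)} .
$$
The claim is immediate if $\delta=0$. If $Kdt>1/2$, it follows from $\Delta\le1$. We therefore assume $0<Kdt\le1/2$, which implies $\delta\le t\le1/2$.

Let $J=\{i:\lambda_i>\lambda_*\}$. Let $I_1$ and $I_2$ be the sets of $i\notin J$ with $\Sigma_{ii}>1$ and with $\Sigma'_{ii}>1$, respectively. We use standard multi-index notation.

#### Step 1: There are few large differences

The formula for the Hellinger affinity of two Gaussians gives
$$
\frac12\le\int\min(p,p')\le\int\sqrt{pp'}\le\sum_{j,l}\sqrt{w_jw'_l}\,\prod_i\Big(\frac{2\sqrt{1+\lambda_i}}{2+\lambda_i}\Big)^{1/2}.
$$
The sum over $j,l$ is at most $K$, and every factor in the product is at most one. For $\lambda>\lambda_*$,
$$
\log\frac{2+\lambda}{2\sqrt{1+\lambda}}\ge c_\eta\big(1+\log(1+\lambda)\big).
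$$
Hence
$$
|J|+\sum_{i\in J}\log(1+\lambda_i)\le C_\eta\log(2K).\tag{S2}
$$

#### Step 2: There are few large monomials

For $a=1,2$, let $S_a=\{n\in\mathbb N^{I_a}:\lambda^n\ge t\}$. This set is downward closed. Its elements satisfy $|n|\le M:=\frac\gamma9\log(1/t)$. We claim that $|S_a|\le K$.

By symmetry, take $a=2$. If the claim fails, choose a downward closed $T\subset S_2$ with $K+1$ elements. Consider the marginals on the coordinates $I_2$, and write $\Lambda=\operatorname{diag}(\lambda_i)_{i\in I_2}$. The marginal of $p$ is $\pi*\phi$, where $\pi$ has at most $K$ atoms. The marginal of $p'$ is $\rho*\phi$, and $\rho\ge K^{-1}\mathcal N(0,\Lambda)$ once its heaviest component is translated to the origin. Moreover, $|\mathcal F(\rho-\pi)(\xi)|\le\delta e^{|\xi|^2/2}$.

For $n\in T$, let $\xi_n=(\sqrt{n_i})_{i\in I_2}$. Since $|T|>K$, there is a function
$$
g(\theta)=\sum_{n\in T}c_ne^{i\xi_n\cdot\theta},\qquad\sum_n|c_n|=1,
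$$
that vanishes at every atom of $\pi$. As $|\xi_n-\xi_{n'}|^2\le2M$,
$$
H^2:=\int|g|^2\,d\mathcal N(0,\Lambda)\le K\int|g|^2\,d(\rho-\pi)\le K\delta e^M.\tag{S3}
$$

We now bound $H$ from below. Put $b_n=c_ne^{-\xi_n^T\Lambda\xi_n/2}$, so that $\sum|b_n|\ge e^{-M/2}$. For a polynomial $P$, set $\ell(P)=\sum_{n\in T}b_nP(\xi_n)$. Expanding $e^{\xi_n^T\Lambda\xi_{n'}}$ gives
$$
H^2=\sum_{m\in\mathbb N^{I_2}}\frac{\lambda^m}{m!}|\ell(\xi^m)|^2 .
$$
Thus $|\ell(\xi^m)|\le H\sqrt{m!/t}$ for $m\in T$. Consider the Newton polynomials $\omega_n(\xi)=\prod_i\prod_{0\le j<n_i}(\xi_i-\sqrt j)$, $n\in T$. Expanding them and using $m_i!\le n_i^{m_i}$ for $m\le n$, we get
$$
|\ell(\omega_n)|\le Ht^{-1/2}\prod_i(2\sqrt{n_i})^{n_i}.
$$

Because $T$ is downward closed, arbitrary values at the nodes $\xi_n$ are interpolated by $P=\sum_{n\in T}\alpha_n\omega_n$, where the $\alpha_n$ are tensor-product divided differences. Choose values of modulus one such that $\ell(P)=\sum|b_n|$. Since $|\sqrt j-\sqrt l|\ge|j-l|/(2\sqrt{n_i})$ for distinct $j,l\le n_i$,
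$$
|\alpha_n|\le\prod_i\sum_{j=0}^{n_i}\frac{(2\sqrt{n_i})^{n_i}}{j!\,(n_i-j)!}=\prod_i\frac{(4\sqrt{n_i})^{n_i}}{n_i!}.
$$
It follows that $e^{-M/2}\le\ell(P)\le(K+1)(8e)^MHt^{-1/2}$. With (S3) and $64e^4<e^9$, this gives
$$
t\le K(K+1)^2\delta\,e^{9M}\le4K^3\delta\,t^{-\gamma}.
$$
This contradicts the definition of $t$ and proves the claim.

Next let $Z_a=\sum_{n\in\mathbb N^{I_a}}\lambda^n<\infty$. Every $n\notin S_a$ has the form $m+e_i+n'$, with $m\in S_a$, $m+e_i\notin S_a$ and $n'\ge0$. Hence $\sum_{n\notin S_a}\lambda^n\le KdtZ_a$, and $Z_a\le K+Z_a/2$. We conclude that
$$
\prod_{i\in I_a}(1+\lambda_i)\le Z_a\le2K,\qquad\sum_{n\notin S_a}\lambda^n\le\tau:=2K^2dt.\tag{S4}
$$

#### Step 3: Truncation

Write $x=(u,y)$ with $u\in\mathbb R^J$, and put $h_0=(2\pi)^{-(d-|J|)/2}$. Each component of $p$ or $p'$ is a product of Gaussian densities in $u$ and in $y$. The second factor is a translate of
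$$
\sum_{n\in\mathbb N^{I_a}}\frac{\lambda^n}{2^{|n|}n!}\,\partial^{2n}\phi,
$$
with $a=1$ for $p$ and $a=2$ for $p'$. Orthogonality of Hermite polynomials gives $\|\partial^{2n}\phi\|_1\le\sqrt{(2n)!}\le2^{|n|}n!$. Fourier inversion gives $\|\partial^{2n}\phi\|_\infty\le h_02^{|n|}n!$. By (S4), restricting the series to $S_a$ costs at most $\tau$ in $L^1$ and $h_0\tau$ in $L^\infty$.

The truncated series is $\phi$ times a polynomial in the span of $\{y^m:m\le2n\text{ for some }n\in S_a\}$. This span is translation invariant. Its dimension is at most $K^2$, because every such $m$ is a sum of two elements of $S_a$.

Let $f=p-p'$, and let $\widetilde f$ be obtained by truncating all components. Translating $\phi$ multiplies it by an exponential. So for each $u$, the function $\widetilde f(u,\cdot)/\phi$ lies in a translation-invariant space of dimension at most $2K^3$. Apply Lemma S1.1 and integrate over $u$. For every $y$,
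$$
h_0^{-1}\int|f(u,y)|\,du\le2K^3(\delta+2\tau)+2\tau\le14K^5dt=:\delta_1 .
$$

#### Step 4: Conclusion

Fix $y$. The Fourier transform of $u\mapsto f(u,y)/h_0$ is bounded by $\delta_1$. It is also bounded by $2e^{-|\xi|^2/2}$, since all covariances are $\succeq I$. It is therefore at most $2\delta_1^{1-\gamma}e^{-\gamma|\xi|^2/2}$, and inversion yields
$$
\|f\|_\infty\le2(2\pi)^{-d/2}\gamma^{-|J|/2}\delta_1^{1-\gamma}.
$$
On the other hand, $\|p\|_\infty\ge K^{-1}(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$. By (S2) and (S4), both $\gamma^{-|J|}$ and $\det\Sigma$ are at most $(2K)^{C_\eta}$. Since $(1-\gamma)/(1+\gamma)\ge1-\eta$, the theorem follows. ∎

### S2.2 Proof of Theorem 3.2

In this subsection, constants may depend on $\kappa$. We first prove a statement that allows the volumes to vary within a range.

**Proposition S2.1.** *Let $f=\sum_{l=1}^ka_l\phi_{\Sigma_l}(\cdot-\mu_l)$, with $\sum|a_l|\le2$, $I\preceq\Sigma_l\preceq\kappa I$ and $\|f\|_1\le\delta\le1$. Suppose that the heights $h_l=\phi_{\Sigma_l}(0)$ lie in $[e^{-U}h,h]$. Then*
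$$
\|f\|_\infty\le8k^2e^Uh\,\delta^{\,c/\log(2d)} .
$$

The hypotheses are translation invariant, so it suffices to bound $|f(0)|$.

#### Step 1: Reduction to imaginary points

Put $S_l=\Sigma_l+I$ and $T_l=(I-S_l^{-1})^{-1}$, so that $I\preceq T_l\preceq2I\preceq S_l$. The function $F=f*\phi=\sum a_l\phi_{S_l}(\cdot-\mu_l)$ is entire on $\mathbb C^d$. Direct Gaussian computations give, for real $y$,
$$
\phi_{S_l}(iy)\phi(y)=h_l\phi_{T_l}(y),\qquad|\phi_{S_l}(iy-\mu_l)|\le\phi_{S_l}(iy),\qquad f(0)=\int F(iy)\phi(y)\,dy.\tag{S5}
$$
Partition $\mathbb R^d$ according to the index $j$ that maximizes $\phi_{S_j}(iy)$. On the $j$th cell, $|F(iy)|\le2\phi_{S_j}(iy)$. Hence
$$
|f(0)|\le\sum_{j=1}^kh_j\ \mathbb E_{Y\sim\mathcal N(0,T_j)}\min\Big(2,\frac{|F(iY)|}{\phi_{S_j}(iY)}\Big).\tag{S6}
$$

Fix $j$. Take independent $X\sim\mathcal N(0,S_j)$ and $Y\sim\mathcal N(0,T_j)$. For $t\in\mathbb C$, define
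$$
z(t)=X\cos t+iY\sin t,\qquad G(t)=\frac{F(z(t))}{\phi_{S_j}(z(t))}.
$$
The random function $G$ is entire, and the ratio in (S6) is $|G(\pi/2)|$.

#### Step 2: A moment bound on a strip

Write $G=\sum_la_le^{R_l}$. With $B_l=S_l^{-1}-S_j^{-1}$,
$$
R_l(t)=-\tfrac12\log\frac{\det S_l}{\det S_j}-\tfrac12z(t)^TB_lz(t)+\mu_l^TS_l^{-1}z(t)-\tfrac12\mu_l^TS_l^{-1}\mu_l .
$$
Since $\mathbb E\,z(t)z(t)^T=S_j\cos^2t-T_j\sin^2t$, the mean of $R_l(t)$ is affine in $\sin^2t$. Evaluating it at $t=0$, and at $t=\pi/2$ by (S5), gives
$$
\mathbb ER_l(t)=-\cos^2t\ \mathrm{KL}(\phi_{S_j}\Vert\phi_{S_l})-\sin^2t\ \mathrm{KL}(\phi_{T_j}\Vert\phi_{T_l})+\sin^2t\,\log\frac{h_l}{h_j}-\tfrac12\mu_l^TS_l^{-1}\mu_l .
$$

In each divergence, the two precision matrices differ by $\pm B_l$ and have eigenvalues in $[(1+\kappa)^{-1},1]$. Each divergence therefore lies between $c\|B_l\|_F^2$ and $C\|B_l\|_F^2$. For $|\operatorname{Im}t|\le\rho\le1/2$, we have $|\sin^2t|\le2$ and $|\sin^2t-\sin^2(\operatorname{Re}t)|\le C\rho$. Choosing $\rho=\rho(\kappa)$ small enough gives
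$$
\mathbb E\operatorname{Re}R_l(t)\le2U-c\,r_l^2,\qquad r_l^2:=\|B_l\|_F^2+|\mu_l|^2,
$$
throughout the strip $|\operatorname{Im}t|\le\rho$.

For such $t$, $\operatorname{Re}R_l(t)$ is a real polynomial of degree at most two in a standard Gaussian vector of $\mathbb R^{2d}$. Its quadratic part has operator norm at most $C$ and Frobenius norm at most $Cr_l$. Its linear part has norm at most $Cr_l$. Diagonalizing the quadratic part shows that, for $0<\lambda\le c$,
$$
\mathbb Ee^{\lambda\operatorname{Re}R_l(t)}\le\exp\big(\lambda\,\mathbb E\operatorname{Re}R_l(t)+C\lambda^2r_l^2\big).
$$
Fix $\lambda=\lambda(\kappa)\le1/2$ so small that the right side is at most $e^U$. By subadditivity of $x\mapsto x^\lambda$,
$$
\mathbb E|G(t)|^\lambda\le2ke^U\qquad\text{for }|\operatorname{Im}t|\le\rho.\tag{S7}
$$

#### Step 3: Smallness on a short segment

Let $s_0=\rho/(2\sqrt d)$ and $\Gamma=\{is:s\in[-s_0,s_0]\}$. For $t=is\in\Gamma$, the vector $z(t)=X\cosh s-Y\sinh s$ is real, centred and Gaussian. Its covariance is $S_j^{1/2}(I+E)S_j^{1/2}$, where
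$$
0\preceq E\preceq2\sinh^2\!s\ I\preceq I/(2d).
$$
Its density $q$ thus satisfies $\int q^2/\phi_{S_j}=\det(I-E^2)^{-1/2}\le2$. By the Cauchy–Schwarz inequality, $\mathbb E|G(t)|^{1/2}\le(2\|F\|_1)^{1/2}$. Since $\|F\|_1\le\delta$ and $\lambda\le1/2$,
$$
\mathbb E|G(t)|^\lambda\le(2\delta)^\lambda\qquad\text{for }t\in\Gamma.\tag{S8}
$$

#### Step 4: Propagation

Let $\Omega=\{-1<\operatorname{Re}t<2,\ |\operatorname{Im}t|<\rho\}$. Let $\omega$ be the harmonic measure of $\Omega\setminus\Gamma$ seen from $\pi/2$, and put $\theta=\omega(\Gamma)$.

To bound $\theta$, let $v(t)$ be the average of the Green function $g_\Omega(t,\zeta)$ over $\zeta$ uniform on $\Gamma$. The function $v$ is continuous on $\overline\Omega$, harmonic in $\Omega\setminus\Gamma$ and zero on $\partial\Omega$. From $g_\Omega(t,\zeta)\le\log(4/|t-\zeta|)$ we get $v\le\log(4e/s_0)$. Also $v(\pi/2)\ge\min_{|s|\le\rho/2}g_\Omega(\pi/2,is)\ge c$. Since $v(\pi/2)=\int v\,d\omega$,
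$$
\theta\ge c/\log(2d).
$$

Subharmonicity gives $\log|G(\pi/2)|\le\int\log|G|\,d\omega$. By Jensen's inequality on the two parts of the boundary,
$$
|G(\pi/2)|^\lambda\le\Big(\frac1\theta\int_\Gamma|G|^\lambda d\omega\Big)^{\theta}\Big(\frac1{1-\theta}\int_{\partial\Omega}|G|^\lambda d\omega\Big)^{1-\theta}.
$$
Take expectations, and use Hölder's inequality with (S7) and (S8). This yields $\mathbb E|G(\pi/2)|^\lambda\le4ke^U\delta^{\lambda\theta}$. As $\min(2,x)\le2x^\lambda$, inequality (S6) proves Proposition S2.1. ∎

#### Step 5: Conclusion, proof of Theorem 3.2

Let $h$ and $h'$ be the component heights of $p$ and $p'$, with $h\ge h'$ without loss of generality. Let $A$ be the union of the ellipsoids $\{(x-\mu_k)^T\Sigma_k^{-1}(x-\mu_k)\le d\}$ over the components of $p$. Then $\int_Ap\ge\mathbb P(\chi_d^2\le d)$.

The volume of $A$ is at most $K$ times that of one such ellipsoid. Among sets of given volume, a Gaussian gives the most mass to its own upper level set. Hence
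$$
\int_Ap'\le\mathbb P\big(\chi_d^2\le d\,(Kh'/h)^{2/d}\big).
$$
If $h>eK h'$, it follows that $\delta\ge\mathbb P(de^{-2/d}<\chi_d^2\le d)\ge c/\sqrt d$. In that case, and also if $\delta>1$, the quantity $\delta^{c/\log(2d)}$ is bounded below. The theorem then follows from $\Delta\le1$.

Otherwise, apply Proposition S2.1 to $p-p'$ with $k\le2K$ and $e^U=eK$, and use $h\le K\|p\|_\infty$. ∎

### S2.3 Proof of Theorem 3.3

Let $\Sigma_1,\dots,\Sigma_k$ be the covariances, and put $R_j(\xi)=(\xi^T\Sigma_j\xi)^{1/2}$. For $\xi\ne0$, let $R=\min_jR_j(\xi)$. The image of the signed measure $f\,dx$ under $x\mapsto\xi\cdot x/R$ has a density $v$ that satisfies the hypotheses of Lemma S1.2. Moreover, $\|v\|_1\le\|f\|_1$ and $\mathcal Fv(R)=\mathcal Ff(\xi)$. Therefore
$$
|\mathcal Ff(\xi)|\le\|f\|_1\sum_{j=1}^k\big(Ck(1+R_j(\xi))\big)^{2k-2}e^{-R_j(\xi)^2/2}.
$$
Fourier inversion gives
$$
\|f\|_\infty\le kh\,\|f\|_1\,\mathbb E\big(Ck(1+|Z|)\big)^{2k-2},\qquad Z\sim\mathcal N(0,I_d).
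$$
Since $\mathbb E|Z|^{2k-2}\le(d+2k)^{k-1}$, the first claim follows. For the second, take $k=2K$. Every component then has height at most $2K\max(\|p\|_\infty,\|p'\|_\infty)$. ∎

### S2.4 Proofs for Section 4

#### Setup

Both proofs start from the same pair of scale mixtures. Let $\beta=10^{-3}$. Let $\rho_+=\delta_0+\rho'_+$, where $\delta_0$ is the unit mass at zero and $\rho'_+,\rho_-$ are finite positive measures on $[0,\tau]$. Suppose that $\rho_+$ and $\rho_-$ have the same moments of orders $0,\dots,m-1$, and that
$$
\int(1+t)^{-d/2}\,d(\rho'_++\rho_-)(t)\le\beta^2.\tag{S9}
$$
For $v\in\mathbb R^d$ and $s\in[1,2]$, define the densities
$$
p_\pm(x)=\frac1Z\Big(\beta\phi(0)e^{-|x-v|^2/(2s)}+\int\phi_{(1+t)I}(x)\,d\rho_\pm(t)\Big),
$$
which have the same normalizing constant $Z$.

**Lemma S2.2.** *(i) If $q:=ed\tau^2/m\le1$ and $m\le d/2$, then $\int(p_+-p_-)^2/\phi\le4q^m$.*

*(ii) If $|v|=4$, the sets $\{p_\pm\ge\frac12\|p_\pm\|_\infty\}$ are disjoint. If $|v|=1/2$, the global modes of $p_+$ and $p_-$ are more than $1/4$ apart. Both statements remain true if each Gaussian weighted by $\rho_+'$ or $\rho_-$ is replaced by a density of at most twice its height.*

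*Proof.* (i) Let $\nu=(\rho_+-\rho_-)/Z$, whose total variation norm is at most $2$. For $t,t'\in[0,1)$,
$$
\int\frac{\phi_{(1+t)I}\,\phi_{(1+t')I}}\phi=(1-tt')^{-d/2}=\sum_{j\ge0}c_j(tt')^j,\qquad c_j\ge0 .
$$
With $r=m/d\in[\tau^2,1/2]$, it follows that
$$
\int\frac{(p_+-p_-)^2}\phi=\sum_{j\ge m}c_j\Big(\int t^jd\nu\Big)^2\le4\Big(\frac{\tau^2}r\Big)^m(1-r)^{-d/2}\le4q^m .
$$

(ii) By (S9), with or without the replacement,
$$
p_+\propto e^{-|x|^2/2}+e_+(x),\qquad p_-\propto e^{-|x-v|^2/(2s)}+e_-(x),\qquad0\le e_\pm\le2\beta .
$$
Each right side has supremum at least one. At distance at least $2$ from its centre, which is $0$ or $v$, it is at most $e^{-1}+2\beta<1/2$. At distance at least $1/8$, it is at most $e^{-1/256}+2\beta<1$. ∎

By (ii), an estimator that succeeds with probability $2/3$ under both densities gives a test between them. The two laws of the sample must then be at total variation distance at least $1/3$. Subadditivity and Pinsker's inequality give
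$$
N\ge\frac2{3\|p_+-p_-\|_1},\qquad N\ge\frac2{9\,\chi^2(p_-\Vert p_+)}.\tag{S10}
$$
We also use the standard bound $N^\star\ge cd$ for $\varepsilon\le1/2$. It holds because every model contains the family $\mathcal N(\mu,I)$, for which a successful $\widehat x$ satisfies $|\widehat x-\mu|^2\le2\log2$.

#### Proof of Theorem 4.1

Let $d$ be large, let $1\le m\le\log d$ be an integer, and put $U=65m$.

*Choice of scales.* Set $t_u=2^{u/d}-1$. For $0\le u,u'\le d$, we have $t_u\le u/d$ and $|t_u-t_{u'}|\ge|u-u'|/(2d)$. Let $u_j=64m+j$ for $1\le j\le m$. Let $\ell_j$ be the value at zero of the $j$th Lagrange polynomial for the nodes $t_{u_1},\dots,t_{u_m}$. Then
$$
\sum_j|\ell_j|\le\sum_{j=1}^m\frac{(2U)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(4U)^{m-1}}{(m-1)!}\le(260e)^m .
$$
Take $\rho_+$ and $\rho_-$ to be the positive and negative parts of $\delta_0-\sum_j\ell_j\delta_{t_{u_j}}$. Their moments agree up to order $m-1$. Condition (S9) holds because $(260e\cdot2^{-32})^m\le10^{-6}$. Take $s=1$, $|v|=4$ and $\tau=U/d$. Lemma S2.2(i) and the Cauchy–Schwarz inequality give
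$$
\|p_+-p_-\|_1\le2(65^2em/d)^{m/2}.
$$

*Equalizing the volumes.* Let $Q_n$ be the $n$-point Gauss quadrature rule for $\mathcal N(0,1)$, with $n=\lceil2m\log d\rceil$. It is a symmetric probability measure with variance one. The quadrature error formula, applied to $\cos(\xi x)$, gives
$$
|\mathcal FQ_n(\xi)-e^{-\xi^2/2}|\le\frac{n!}{(2n)!}\,\xi^{2n}.
$$
By Fourier inversion on the line, $\|Q_n*\phi-\phi_2\|_\infty\le\sqrt2\,2^{-n}\phi_2(0)$. Both densities have mean zero and variance two. Splitting the line at $\pm2^{n/3}$ and using Chebyshev's inequality gives
$$
\|Q_n*\phi-\phi_2\|_1\le5\cdot2^{-2n/3}\le5d^{-0.9m}.
$$

For each $u\in\{u_1,\dots,u_m\}$, replace the last $u$ univariate factors of $\phi_{(1+t_u)I}$ by $Q_n*\phi$, rescaled to have variance $1+t_u$. The result is a mixture of $n^u$ Gaussians with covariance
$$
2^{u/d}\operatorname{diag}(1,\dots,1,\underbrace{\tfrac12,\dots,\tfrac12}_{u}).
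$$
Its height is at most $(1+\sqrt2\,2^{-n})^U\le2$ times the original height. The $L^1$ error is at most $5Ud^{-0.9m}$. The modified densities thus satisfy Lemma S2.2(ii), and their $L^1$ distance is at most
$$
2(65^2em/d)^{m/2}+10Ud^{-0.9m}\le d^{-m/3}.
$$

Now apply the linear map $D^{1/2}$, where $D=\operatorname{diag}(2^{i/d})_{0\le i<d}$. Every covariance becomes a diagonal matrix whose entries are a cyclic permutation of those of $D$. The $L^1$ distance and the disjointness of the half-maximum sets are preserved.

*Counting components.* Each density has at most $2+mn^U\le\exp(C_0m\log\log d)$ components, for a universal $C_0\ge1$. Put $x=\log K/(C_0\log\log d)$. If $x\ge1$, take $m=\lfloor x\rfloor\le\log d$. Both densities then belong to $\mathrm{EVI}\cap\mathrm{EEV}$, and (S10) gives $N^\star\ge\frac23d^{m/3}\ge d^{x/8}$. If $x<1$, the same bound follows from $N^\star\ge cd$. ∎

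#### Proof of Theorem 4.2

Let $m=2K-3$ and $\tau=64m^2/d$, so that $q=64^2em^3/d$. If $q>1$, the claim is trivial for small $c$. Assume $q\le1$, which implies $\tau\le1$, $m\le d/2$ and $d\ge20$. Define
$$
\rho_+=\sum_{j=0}^{m-1}\delta_{\tau\sin^2(\pi j/m)},\qquad\rho_-=\sum_{j=0}^{m-1}\delta_{\tau\sin^2(\pi(j+1/2)/m)} .
$$
An equispaced $m$-point rule integrates trigonometric polynomials of degree below $m$ exactly. The moments therefore agree up to order $m-1$. Each measure has $(m+1)/2=K-1$ distinct atoms.

The atoms of $\rho'_++\rho_-$ are $\tau\sin^2(\pi j/(2m))$ for $1\le j<2m$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $(1+t)^{-d/2}\le e^{-td/4}$ on $[0,1]$, the left side of (S9) is at most $2\sum_{j\ge1}e^{-16j^2}\le\beta^2$.

Take $s=\beta^{-2/d}\le2$. The term centred at $v$ then has mass one, and $Z=2K-2$. Both $p_\pm$ have $K$ spherical components, with variances in $[1,2]$ and weights $1/Z$ or $2/Z$. Since $p_+\ge\phi/(2K)$, Lemma S2.2(i) gives $\chi^2(p_-\Vert p_+)\le8Kq^m$. By (S10),
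$$
N\ge\frac{q^{-m}}{36K}\ge(cd/K^3)^{2K-3}.
$$
With $|v|=4$, this proves the first claim.

For the second, take $|v|=1/2$. By Lemma S2.2(ii), no point is within $1/8$ of both modes, so the same bound applies. It remains to check the shape of $p_\pm$. Setting the gradient to zero shows that every critical point is a convex combination of $0$ and $v$. On that segment, a component $g$ with mean $\mu\in\{0,v\}$ and variance $\sigma^2\in[1,2]$ satisfies
$$
\nabla^2g(x)=\frac{g(x)}{\sigma^2}\Big(\frac{(x-\mu)(x-\mu)^T}{\sigma^2}-I\Big)\preceq-\tfrac38\,g(x)I .
$$
Each $p_\pm$ is thus strictly concave on the segment and has exactly one critical point. At that point, $\nabla^2\log p_\pm\preceq-\frac38I$. ∎

### S2.5 Proofs for Sections 2 and 5

*Proof of Theorem 5.1.* On the event $\|\widetilde p-p\|_1\le\delta/3$, the search in the second step succeeds and $\|\widehat p-p\|_1\le\delta$. Both densities lie in $\mathcal P$. Theorems 3.1 (with $\eta=1/4$), 3.2 and 3.3 give $\Delta(p,\widehat p)\le\varepsilon$ when $\delta$ equals, respectively,
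$$
\Big(\frac\varepsilon{d(2K)^C}\Big)^{4/3},\qquad\Big(\frac\varepsilon{C_\kappa K^4}\Big)^{\log(2d)/c_\kappa},\qquad\frac\varepsilon{(CK^3d)^{2K-1}} .
$$
Substituting these values in (1) gives the stated sample sizes. ∎

*Proof of Theorem 2.1.* Suppose that $\Delta(p,\widehat p)\le\varepsilon/4$. Then $\|\widehat p\|_\infty\le2\|p\|_\infty$, so $\|p-\widehat p\|_\infty\le\frac\varepsilon2\|p\|_\infty$. Any maximizer $\widehat x$ of $\widehat p$ therefore satisfies $p(\widehat x)\ge(1-\varepsilon)\|p\|_\infty$. Theorem 5.1 with $\alpha=1/3$ gives the three upper bounds.

The lower bound in (i) was noted after (S10). Each model in (ii) contains $\mathrm{EVI}\cap\mathrm{EEV}$, so Theorem 4.1 applies. Each model in (iii) contains VII, so Theorem 4.2 applies, with $d/K^3\ge d^{1/4}$. ∎

*Proof of Proposition 5.2.* Divide both functions by $M$. Since the covariances are $\succeq I$, for every real $y$, unit vector $u$ and $z\in\mathbb C$,
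$$
|p(y+zu)|\le e^{(\operatorname{Im}z)^2/2}\,p(y+u\operatorname{Re}z)\le e^{(\operatorname{Im}z)^2/2}.
$$
The same holds for $p'$. Cauchy's estimates and polarization bound the third derivatives by a universal constant in operator norm.

Let $L=\log(1/\varepsilon)\ge1$ and $\psi(z)=(p-p')(y+zu)$. Then $|\psi|\le\varepsilon$ on the real line, and $|\psi|\le2e^{L/2}$ for $|\operatorname{Im}z|\le\sqrt L$. The three-lines theorem gives $|\psi|\le2e^{3/2}\varepsilon$ for $|\operatorname{Im}z|\le1/\sqrt L$. Hence, everywhere,
$$
|\nabla(p-p')|\le C_1\varepsilon',\qquad\|\nabla^2(p-p')\|\le C_1\varepsilon L\le C_1\sqrt{\varepsilon'} .
$$
For $c$ small and $C$ large, it follows that $\nabla^2p'\preceq-\frac\gamma2I$ on the closed ball of radius $c\gamma$ about $x$. On this ball,
$$
p'(y)\le p'(x)+C_1\varepsilon'|y-x|-\tfrac\gamma4|y-x|^2 .
$$
The maximizer of $p'$ over the ball is therefore within $4C_1\varepsilon'/\gamma<c\gamma$ of $x$. It is an interior local maximum, and strict concavity makes it the only critical point in the ball. ∎
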